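# Making Alternating Automata Residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm AL\*\* of Berndt, Liśkiewicz, Lutter, and Reischuk learns a regular language as a residual alternating automaton. How many states can residuality cost if the target has an unrestricted alternating automaton with $n$ states? They proved an exponential lower bound, and determinization gives a doubly exponential upper bound. We show that for every $n\ge 20$ the answer is exactly
$$\binom{2n}{n+1}-n2^{n-1}\;\sim\;\frac{4^n}{\sqrt{\pi n}} .$$
For $n\ge 80$ this number is attained over seven letters, and two letters suffice to attain it up to a constant factor. The proof determines the unique largest family of monotone Boolean functions in which no member is a monotone combination of the others. As a consequence, the size of the output of AL\*\* is worst-case optimal, whichever counterexamples and minimal bases are chosen.

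## 1 Introduction

An automaton for a language $L$ is *residual* if each of its states accepts a language of the form $u^{-1}L=\{v\mid uv\in L\}$. Such a state can be named by the word $u$ and examined by membership queries. For this reason, Angluin's algorithm L\* for deterministic automata (DFA) [1] and its extension NL\* to nondeterministic automata (NFA) [4] both produce residual automata. For DFAs the restriction costs nothing. For NFAs it can cost exponentially many states, as shown by Denis, Lemay, and Terlutte [7].

Angluin, Eisenstat, and Fisman [2] carried the notion over to alternating automata (AFA) and proposed the learning algorithm AL\*. Berndt, Liśkiewicz, Lutter, and Reischuk [3] found that AL\* can return a non-residual automaton, and gave an algorithm AL\*\* that always returns a residual AFA (RAFA). These methods have recently been extended to real-time automata [10].

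A learner that insists on residuality gives up some of the succinctness of alternation, and we ask how much. Let $\rho(n)$ be the least number such that every $n$-state AFA has an equivalent RAFA with at most $\rho(n)$ states. Theorem 5 of [3] gives $\rho(n)\ge 2^{n/2-1}$ for even $n$. The minimal DFA is residual, so $\rho(n)\le 2^{2^n}$ by [6]. We know of no better published bounds. Passing through an NFA does not help, since making that NFA residual may cost a second exponential.

In this paper we prove that
$$\rho(n)=R(n):=\binom{2n}{n+1}-n2^{n-1}\qquad\text{for all } n\ge 20 .$$
Thus the cost is singly exponential, but almost the square of the $2^n$ states that suffice to turn an AFA into an NFA. No output of AL\*\* exceeds this bound. For $n\ge80$ the bound is attained by automata with seven letters and transition formulas of polynomial size.

The result rests on an extremal theorem. Among monotone Boolean functions of $n\ge20$ variables, at most $R(n)$ can be chosen so that none is expressible in the others with $\wedge$, $\vee$ and constants, and only one family has this size. The analogous problem for arbitrary subsets of an $m$-element set, where the answer is about $m^2/4$, was studied by Patkós, Tichler, and Wiener [12] in terms of minimal completely separating systems. The use of private pairs and triangle-free graphs comes from that setting. Monotonicity adds a Sperner-type constraint, and the main work is to combine the two constraints without loss. The term $\binom{2n}{n+1}$ is also Kapoutsis's exact cost of making two-way NFAs one-way [9]. There, too, it counts pairs of sets whose sizes differ by one.

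The paper is organized as follows. Section 2 fixes notation. Section 3 treats nondeterministic and universal automata, and Section 4 determines $\rho(n)$. Section 5 deals with small alphabets, and Section 6 lists what remains open. Two technical proofs are given in the appendix.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$ and $[0]=\emptyset$. We write $B$ for the power set of $[n]$ and call its elements *points*. An *up-set* is a subset of $B$ that is closed under taking supersets. Let $\mathcal F(Q)$ be the set of formulas over $Q$ built from $\wedge,\vee,\top,\bot$. The satisfying assignments of a formula in $\mathcal F([n])$ form an up-set, and every up-set arises in this way.

We use two classical facts (see [8]). The *LYM inequality* states that an antichain $\mathcal A$ of subsets of $[m]$ satisfies $\sum_{X\in\mathcal A}\binom{m}{|X|}^{-1}\le 1$. *Mantel's theorem* states that a triangle-free graph on $m$ vertices has at most $m^2/4$ edges.

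### 2.1 Automata

**Definition 1.** An *AFA* over a finite alphabet $\Sigma$ is a tuple $\mathfrak A=(Q,Q_0,F,\delta)$ with $Q_0\in\mathcal F(Q)$, $F\subseteq Q$ and $\delta\colon Q\times\Sigma\to\mathcal F(Q)$. A state $q$ accepts $\epsilon$ if $q\in F$. It accepts $av$ if the set of states accepting $v$ satisfies $\delta(q,a)$. A word belongs to $L(\mathfrak A)$ if the set of states accepting it satisfies $Q_0$. An *NFA* uses only $\vee$ and $\bot$, and a *universal automaton (UFA)* only $\wedge$ and $\top$.

This is the model of [3]. As in [6], it is convenient to read the input backwards. For $Q=[n]$ put
$$h_a(x)=\{q\mid x\text{ satisfies }\delta(q,a)\},\qquad h_{a_1\cdots a_k}=h_{a_1}\circ\dots\circ h_{a_k}.$$
Then $h_v(F)$ is the set of states accepting $v$. Let $W_\epsilon$ be the up-set of $Q_0$, and let $W_u=h_u^{-1}(W_\epsilon)$. We call the up-sets $W_u$ the *configurations* of $\mathfrak A$. For $L=L(\mathfrak A)$ we have
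$$W_{ua}=h_a^{-1}(W_u),\qquad u^{-1}L=\{v\mid h_v(F)\in W_u\}. \tag{1}$$
Each $h_a\colon B\to B$ is monotone with respect to inclusion. Conversely, any monotone maps $h_a$, up-set $W_\epsilon$ and point $F$ define an AFA.

### 2.2 Residuality

**Definition 2.** Let $\mathrm{RES}(L)=\{u^{-1}L\mid u\in\Sigma^*\}$. An AFA for $L$ is *residual* if the language of each state is in $\mathrm{RES}(L)$. Let $\mathrm{ra}(L)$ be the least number of states of an RAFA for $L$. Then $\rho(n)$ is the maximum of $\mathrm{ra}(L(\mathfrak A))$ over all $n$-state AFAs $\mathfrak A$, over all alphabets.

### 2.3 Bases

**Definition 3.** Let $P$ be a finite family of subsets of a set $X$.

- $\langle P\rangle$ is the closure of $P\cup\{\emptyset,X\}$ under union and intersection.
- $P$ is a *basis* of a family $P'$ if $P\subseteq P'\subseteq\langle P\rangle$.
- $P$ is *independent* if $p\notin\langle P\setminus\{p\}\rangle$ for all $p\in P$.
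- A set $p$ *separates* the ordered pair $(x,y)$ if $x\in p$ and $y\notin p$. The pair is *private* to $p\in P$ if $p$ is the only member of $P$ that separates it.

An inclusion-minimal basis is independent. The next two lemmas restate ideas of [2,3]; compare in particular Lemmas 10 and 11 of [3].

**Lemma 1.** *A set $r$ belongs to $\langle P\rangle$ iff every pair separated by $r$ is separated by a member of $P$. Hence $P$ is independent iff each member has a private pair.*

*Proof.* The sets that do not separate a given pair include $\emptyset$ and $X$ and are closed under union and intersection. This proves necessity. If the condition holds, then $r=\bigcup_{x\in r}\bigcap_{p\in P,\,x\in p}p$. □

**Lemma 2.** *For a regular language $L$, the number $\mathrm{ra}(L)$ is the least size of a basis of $\mathrm{RES}(L)$.*

*Proof.* By (1), every residual language is a positive combination of the languages of the states. So the state languages of an RAFA form a basis.

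Conversely, take a basis $P$ as the set of states. Let $Q_0$ express $L$, let $\delta(p,a)$ express $a^{-1}p$, and let $p$ be accepting iff $\epsilon\in p$. By induction on $|v|$, the state $p$ accepts $v$ iff $v\in p$. This is an RAFA for $L$. □

## 3 Nondeterministic and Universal Automata

The automata behind the lower bound of [3] are NFAs and UFAs. We settle this case first. It introduces the method and shows that such automata cannot be the worst case.

**Lemma 3.** *Every AFA $\mathfrak A$ has an independent family of at least $\mathrm{ra}(L(\mathfrak A))$ configurations.*

*Proof.* Take an inclusion-minimal basis of the family of all configurations. The map $W\mapsto\{v\mid h_v(F)\in W\}$ preserves unions, intersections, the empty set and the full set. By (1), it sends this basis onto a basis of $\mathrm{RES}(L(\mathfrak A))$. Now apply Lemma 2. □

**Theorem 1.** *The maximum of $\mathrm{ra}(L)$ over the languages of $n$-state NFAs is $(1+o(1))\binom{n}{\lfloor n/2\rfloor}$. For $n\ge2$ it is at least $\binom{n}{\lfloor n/2\rfloor}$, already over two letters. The same holds for UFAs.*

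*Proof.* A configuration of an NFA is the disjunction of a set of states. In an independent family, none of these sets is the union of two others. Kleitman [11] proved that a family of subsets of $[n]$ with this property has at most $(1+o(1))\binom{n}{\lfloor n/2\rfloor}$ members. Lemma 3 gives the upper bound.

For the lower bound let $k=\lfloor n/2\rfloor$, and let two letters act on the states as generators of the symmetric group. Let $Q_0$ be the disjunction of $[k]$, and let $F=[n]\setminus[k]$. The value of $h_v(F)$ partitions $\Sigma^*$ into $\binom nk$ nonempty blocks. A $k$-set meets every $(n-k)$-set except its complement, so the residual languages are exactly the complements of these blocks. They are independent by Lemma 1, and hence $\mathrm{ra}(L)=\binom nk$.

Exchanging $\wedge$ with $\vee$, $\top$ with $\bot$, and $F$ with $Q\setminus F$ complements the language of an AFA and of each of its states. This preserves residuality and gives the statement for UFAs. □

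## 4 Alternating Automata

We first turn the question into an extremal problem and describe a family of size $R(n)$. Then we prove that no family is larger, and apply the result to learning.

### 4.1 Independent Families of Up-Sets

**Lemma 4.** *For every $n\ge1$, the number $\rho(n)$ is the largest size of an independent family of up-sets of $B$.*

*Proof.* One inequality is Lemma 3. For the other, let $P$ be a nonempty independent family of up-sets. Its members differ from $\emptyset$ and $B$, so each contains the point $[n]$ and omits the empty point. Choose $W_\epsilon\in P$ and $F$ arbitrarily, and use the following letters.

- For each $W\in P$, a letter whose map sends the points of $W$ to $[n]$ and all other points to $\emptyset$.
- For each $z\in B$, a letter whose map is constant with value $z$.

The configurations are exactly the members of $P\cup\{\emptyset,B\}$, and every point has the form $h_v(F)$. By (1) and Lemma 1, $\mathrm{RES}(L)$ consists of $\emptyset$, $\Sigma^*$ and an independent family of $|P|$ languages. Every basis contains this family. □

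The same construction shows why alternation is needed on the residual side. Let $n\geq2$ and $M=\binom n{\lfloor n/2\rfloor}$. Apply it to the up-sets that consist of $\lfloor M/2\rfloor$ points of size $\lfloor n/2\rfloor$ and all larger points. The corresponding residual languages are pairwise incomparable. A residual NFA or UFA therefore needs $\binom M{\lfloor M/2\rfloor}$ states, which is doubly exponential in $n$.

**Definition 4.** Let $(x,y)$ be a pair of points.

- Its *gap* is $|y|-|x|$, and its *excess* is $|x\setminus y|$.
- It is *trivial* if $x\subseteq y$. No up-set separates a trivial pair.
- It is *critical* if it is nontrivial and has gap $1$. Let $\mathcal C$ be the set of critical pairs.
- An up-set is *thin* if it separates at most one critical pair.

There are $\sum_k\binom nk\binom n{k+1}=\binom{2n}{n+1}$ pairs of gap $1$, and $n2^{n-1}$ of them are trivial. Hence $|\mathcal C|=R(n)$. For $(x,y)\in\mathcal C$ define
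$$K_{x,y}=\{x\}\cup\{z\in B\mid |z|>|x|,\ z\ne y\}.$$

**Lemma 5.** *For every critical pair $(x,y)$, the set $K_{x,y}$ is the unique thin up-set that separates it. No thin up-set separates a pair of gap at least $2$.*

*Proof.* Let $k=|x|$. Since $x\not\subseteq y$, the set $K_{x,y}$ is an up-set, and it separates $(x,y)$. If it separates a critical pair $(x',y')$, then $|x'|\ge k$ and so $|y'|>k$. This forces $y'=y$ and then $x'=x$. Thus $K_{x,y}$ is thin.

Let $W$ be a thin up-set separating $(x,y)$. It separates no other pair of gap $1$. So $W$ contains every $(k+1)$-set except $y$, and no $k$-set except $x$. Every larger point contains a $(k+1)$-set other than $y$, and every smaller point lies in a $k$-set other than $x$. Hence $W=K_{x,y}$.

Finally, suppose an up-set separates a pair $(z,z')$ of gap at least $2$. For each $j\in\{|z|,|z|+1\}$, choose a $j$-set containing $z$ and a $(j+1)$-set contained in $z'$. The up-set separates both resulting pairs. They are therefore critical, and the up-set is not thin. □

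The pair $(x,y)$ is thus private to $K_{x,y}$ in the family $\mathcal K=\{K_{x,y}\mid (x,y)\in\mathcal C\}$. So $\mathcal K$ is independent, and $\rho(n)\ge R(n)$ for all $n$.

### 4.2 The Upper Bound

**Definition 5.** For a set $E$ of nontrivial pairs, let $G_E$ be the digraph on $B$ whose arcs are the pairs in $E$ and all pairs $(x,y)$ with $x\subsetneq y$. We call $E$ *irredundant* if, for every $(x,y)\in E$, each walk from $x$ to $y$ in $G_E$ uses the arc $(x,y)$.

Order the pairs by
$$(x,y)\preceq(x',y')\iff x'\subseteq x\text{ and }y\subseteq y'.$$
Sending $(x,y)$ to the disjoint union of $[n]\setminus x$ and $y$ identifies this order with the subsets of a $2n$-element set. The set $\Pi_d$ of pairs of gap $d$ becomes the layer of $(n+d)$-sets. Put $N=|\Pi_0|=\binom{2n}n$.

For a set $A$ of pairs, let $\nabla_dA$ be the set of pairs in $\Pi_d$ that are $\succeq$ some member of $A$. Let $A^+$ consist of the members of $A$ with positive gap, and let $A^-=A\setminus A^+$.

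**Lemma 6.** *Choosing one private pair for each member of an independent family of up-sets gives an irredundant set of the same size. Every irredundant set is an antichain.*

*Proof.* The chosen pairs are distinct and nontrivial. Let $(x,y)$ be the pair chosen for $W$. Every walk from $x$ to $y$ has an arc that $W$ separates. This arc is neither trivial nor private to another member, so it is $(x,y)$.

If $(x,y)\prec(x',y')$ both belong to $E$, then $x'\subseteq x\to y\subseteq y'$ gives a walk from $x'$ to $y'$ that avoids $(x',y')$. So $E$ is not irredundant. □

By the LYM inequality, we already have $R(n)\le\rho(n)\le N$ for all $n$. For the exact value we must show that pairs of gap at most $0$ exclude more critical pairs than they replace. The next lemma makes this exchange precise.

**Lemma 7.** *Every antichain $E$ of nontrivial pairs satisfies*
$$|E|\le R(n)+|E^-|-|\mathcal C\cap\nabla_1E^-|,$$
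*and equality requires $E^+\subseteq\mathcal C$.*

*Proof.* Let $D=\nabla_1E^-\cup(\Pi_1\setminus\mathcal C)$. No member of $E^+$ is $\succeq$ a member of $D$, since $E$ is an antichain and pairs above trivial pairs are trivial. So $E^+$ and $D$ are disjoint, and their union is an antichain in the layers of positive gap. The LYM inequality gives $|E^+|+|D|\le\binom{2n}{n+1}$, with equality only if $E^+\subseteq\Pi_1$. Finally, $|D|=n2^{n-1}+|\mathcal C\cap\nabla_1E^-|$. □

We need three estimates for the sets $\nabla_d A$. Their proof is given in Appendix A.

**Lemma 8.** *Let $n\ge20$, and let $A$ be an antichain of pairs.*

1. *If all members of $A$ have negative gap, then $|\nabla_0A|\ge\frac{n+1}n|A|$.*
2. *If $A\subseteq\Pi_0$ and $|A|=\alpha N$, then $|\nabla_1A|\ge\frac{n}{n-1+2\alpha}|A|$.*
3. *If $A$ consists of nontrivial pairs of gap at most $0$, and $0<|A|\le N/20$, then $|\mathcal C\cap\nabla_1A|>|A|$.*

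The third estimate handles small sets $E^-$. To exclude large ones we use irredundancy again.

**Lemma 9.** *Let $n\ge20$. If $E$ is irredundant and $|E|\ge R(n)$, then $|E^-|\le N/20$.*

*Proof.* Let $Z$ be the set of arcs of $E$ that lie on a directed cycle of $G_E$. A strong component with $m$ vertices has a spanning in-tree and a spanning out-tree with a common root. Their at most $2(m-1)$ arcs already make the component strongly connected. By irredundancy, they include every arc of $E$ inside the component. Hence $|Z|<2^{n+1}$.

Put $H=E\setminus Z$ and $A=\nabla_0H^-$, and write $|A|=\alpha N$. Let $a$ be the number of arcs of $H$ with gap $0$.

*Claim.* We have $\alpha\le1/2$ and $a\le N/4$.

Let $(x,y)\in A$, and choose $(x',y')\in H$ with $x\subseteq x'$ and $y'\subseteq y$. Then $y$ is reachable from $x$ in $G_E$. But $x$ is not reachable from $y$, since otherwise $(x',y')$ would lie on a cycle. Hence $(y,x)\notin A$, which proves $\alpha\le1/2$.

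The arcs of $H$ between points of a fixed size $k$ contain no directed cycle. By irredundancy they contain no transitive triangle either. They therefore form an orientation of a simple triangle-free graph. Mantel's theorem gives $a\le\frac14\sum_k\binom nk^2=N/4$, proving the claim.

Now apply Lemma 8(1) to the arcs of $H$ with negative gap. Since $H$ is an antichain, the pairs of $\Pi_0$ above them do not belong to $H$. So $|A|-a\ge\frac{n+1}n(|H^-|-a)$, that is,
$$|A|-|H^-|\ge\frac{|A|-a}{n+1}. \tag{2}$$
Since $\nabla_1H^-=\nabla_1A$ and $\alpha\le1/2$, Lemma 8(2) gives
$$|\nabla_1H^-|-|A|\ge\frac{(1-2\alpha)|A|}{n+1}. \tag{3}$$

Moreover, $a\le(\frac32-2\alpha)|A|$. For $\alpha\le\frac14$ this follows from $a\le|A|$. For $\frac14\le\alpha\le\frac12$ it follows from $a\le N/4$ and
$$\left(\tfrac32-2\alpha\right)\alpha-\tfrac14=\left(2\alpha-\tfrac12\right)\left(\tfrac12-\alpha\right)\ge0 .$$
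Adding (2) and (3) therefore yields
$$|\nabla_1H^-|-|H^-|\ge\frac{|A|}{2(n+1)} .$$

At most $n2^{n-1}$ members of $\nabla_1H^-$ are trivial. By Lemma 7 applied to $H$,
$$R(n)\le|H|+|Z|<R(n)+n2^{n-1}+2^{n+1}-\frac{|A|}{2(n+1)} .$$
Thus $|A|<(n+1)(n+4)2^n$. Since $|H^-|\le|A|$ by (2), we obtain
$$|E^-|\le|A|+|Z|<(n+2)(n+3)2^n .$$
This is at most $N/20$, because $N\ge4^n/(2n+1)$ and $20(n+2)(n+3)(2n+1)\le2^n$ for $n\ge20$. □

We can now prove the main result.

**Theorem 2.** *Let $n\ge20$. Every independent family of up-sets of $B$ has at most $R(n)$ members, and $\mathcal K$ is the only one with exactly $R(n)$ members. Consequently,*
$$\rho(n)=\binom{2n}{n+1}-n2^{n-1}.$$

*Proof.* Let $P$ be an independent family of up-sets with $|P|\ge R(n)$. Choose a set $E$ of private pairs as in Lemma 6. Lemma 9 gives $|E^-|\le N/20$. If $E^-$ were nonempty, Lemmas 7 and 8(3) would give $|E|<R(n)$. So $E^-=\emptyset$, and Lemma 7 forces $|E|=R(n)$ and $E=\mathcal C$.

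Each member of $P$ separates exactly one pair of $E=\mathcal C$. By Lemma 5, $P=\mathcal K$. The value of $\rho(n)$ follows from Lemma 4. □

### 4.3 Consequences for Learning

The algorithm AL\*\* maintains a table with a finite set $V$ of words as columns. The row of a word $u$ can be viewed as the set $u^{-1}L\cap V$. The output is an RAFA for $L$ whose states form an inclusion-minimal basis of the rows [3, Algorithm 2 and Theorem 2]. This basis depends on the counterexamples and need not have minimum size. In the worst case these choices do not matter.

**Corollary 1.** *Let $n\ge20$. If $L$ has an $n$-state AFA, then every run of AL\*\* on $L$ returns at most $R(n)$ states. For some such $L$, no learner that outputs RAFAs can return fewer.*

*Proof.* Choose one word $u$ for each row in the basis. The basis is independent, so the row of $u$ has a private pair $(v,v')$ of columns. By (1), the pair $(h_v(F),h_{v'}(F))$ is private to $W_u$ among the configurations of the chosen words. These configurations are therefore distinct and independent. Both statements follow from Theorem 2. □

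## 5 On the Size of the Alphabet

The automaton of Lemma 4 has a separate letter for every member of $\mathcal K$. To do with few letters, we must produce the members of $\mathcal K$ from one another. The difficulty is that every letter acts on every configuration. A single configuration that separates several critical pairs could already spoil the count.

**Definition 6.** A monotone map $h\colon B\to B$ is *safe* if $h^{-1}(W)$ is thin for every thin up-set $W$. The *type* of a critical pair $(x,y)$, and of $K_{x,y}$, is $(|x|,|x\setminus y|)$.

The types are the pairs $(k,t)$ with $1\le t\le\min(k,n-k-1)$. Permutations of $[n]$ induce safe maps, and they act transitively on the critical pairs of each type. The following lemma lets us change the excess. Its proof is given in Appendix B.

**Lemma 10.** *For $n\ge80$ there are four safe maps with the following property. For every type $(k,t)$ with $t\ge2$, some member of $\mathcal K$ of type $(k,t)$ is the preimage, under one of these maps, of a member of $\mathcal K$ of some type $(k',t')$ with $t'<t$.*

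**Theorem 3.** *For every $n\ge80$ there is an $n$-state AFA over seven letters whose smallest equivalent RAFA has exactly $R(n)$ states.*

*Proof.* For $1\le k\le n-2$ let $x_k=[k]$, $y_k=\{2,\dots,k+2\}$ and $K_k=K_{x_k,y_k}$. The set $K_k$ has type $(k,1)$. Since $x_{k+1}\ne y_k$, we have $K_1\supseteq\dots\supseteq K_{n-2}$. Define
$$c(z)=\{k\in[n-2]\mid z\in K_k\}.$$
This map is monotone, and its values are initial segments. Let $W$ be a nonempty up-set, and let $j$ be least with $[j]\in W$. Then $c^{-1}(W)$ equals $B$ if $j=0$, equals $K_j$ if $1\le j\le n-2$, and is empty otherwise. So $c$ is safe.

The seven letters are $c$, two generators of the symmetric group, and the four maps of Lemma 10. Put $W_\epsilon=K_1$ and $F=[n-1]$. By (1), all configurations are thin.

*Every member of $\mathcal K$ is a configuration.* Because of the permutations, it suffices to obtain one member of each type. Type $(1,1)$ is given by $W_\epsilon$. Suppose type $(k,1)$ has been obtained, where $k\le n-3$. Take $x=[k-1]\cup\{n\}$ and $y=[k]\cup\{n-1\}$, a pair of this type. The least initial segment in $K_{x,y}$ is $[k+1]$, so $c^{-1}(K_{x,y})=K_{k+1}$. This gives all types with $t=1$. Lemma 10 gives the others by induction on $t$.

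*Every point $z$ with $1\le|z|\le n-1$ equals $h_{v_z}(F)$ for some word $v_z$.* Permutations give all points of size $n-1$. For $2\le j\le n-1$, the map $c$ sends every $j$-set other than $[j]$ and $y_{j-1}$ to $[j-1]$. So the smaller sizes follow by induction.

For each critical pair $(x,y)$ consider the pair of words $(v_x,v_y)$. By (1), the language $u^{-1}L$ separates $(v_x,v_y)$ iff $W_u$ separates $(x,y)$. Thus each of these $R(n)$ pairs of words is separated by a residual language, and no residual language separates two of them. By Lemmas 1 and 2, $\mathrm{ra}(L)\ge R(n)$. Theorem 2 gives equality. □

The formulas of this automaton can be chosen to have size polynomial in $n$; see the end of Appendix B.

**Theorem 4.** *For every $n\ge80$ there is an AFA with $n+5$ states over two letters such that every equivalent RAFA has at least $R(n)$ states. Hence the cost of residuality over a binary alphabet is $\Theta(4^n/\sqrt n)$.*

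*Proof.* Name the letters of Theorem 3 by $0,\dots,6$. Add five states, and let $C_0,\dots,C_6$ be distinct two-element sets of new states. For $z\subseteq[n]$ define
$$g_0(z\cup C_i)=z\cup C_{(i+1)\bmod 7},\qquad g_1(z\cup C_i)=h_i(z)\cup C_i .$$
These partial maps are monotone, because the $C_i$ are pairwise incomparable. Extend each to a monotone map on all points by sending a point to the union of the prescribed values on its subsets. Keep the initial formula, and let $F\cup C_0$ be the set of accepting states.

Each binary word acts on the points $z\cup C_0$ as $z\cup C_0\mapsto h_u(z)\cup C_i$, where $u$ and $i$ do not depend on $z$. Every word $u$ over the seven letters occurs in this way with $i=0$. So the last paragraph of the previous proof applies to the pairs $(x\cup C_0,\,y\cup C_0)$ with $(x,y)\in\mathcal C$, and gives the lower bound $R(n)$. The upper bound on the order of growth is Theorem 2. □

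The table summarizes the worst-case number of RAFA states for large $n$.

| Given, with $n$ states | Lower bound of [3], $n$ even | This paper |
|---|---|---|
| NFA or UFA, at least 2 letters | $2^{n/2-1}$ | $(1+o(1))\binom n{\lfloor n/2\rfloor}$ |
| AFA, at least 2 letters | $2^{n/2-1}$ | $\Theta(4^n/\sqrt n)$ |
| AFA, at least 7 letters | $2^{n/2-1}$ | exactly $\binom{2n}{n+1}-n2^{n-1}$ |

## 6 Discussion

An AFA with $n\ge20$ states can have doubly exponentially many residual languages, yet $R(n)$ of them always generate all the others. This number cannot be lowered. A learner stays within it simply by discarding redundant rows, without approximating a minimum basis.

Some cases remain open. For $n<20$ we have only shown $R(n)\le\rho(n)\le\binom{2n}n$. The threshold $20$ is probably not the best possible, but some threshold is needed: a chain of $2^n-1$ up-sets other than $\emptyset$ and $B$ is independent, so $\rho(3)\ge7>3=R(3)$. For alphabets with two to six letters we have determined the cost only up to a constant factor. We do not know the smallest alphabet over which $R(n)$ is attained.

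## Appendix A: Proof of Lemma 8

A pair $(x,y)$ of gap $d$ has $n-d$ upper covers, obtained by deleting an element from $x$ or adding one to $y$. It has $n+d$ lower covers. We use two observations about the excess.

- Moving to an upper cover lowers the excess by $0$ or $1$. A pair of excess at least $2$ has no trivial upper cover, and a pair of excess $1$ has exactly two.
- Exactly $2|y\setminus x|$ lower covers have the same excess as $(x,y)$. They arise by adding an element of $y\setminus x$ to $x$ or deleting it from $y$.

To *lift* an antichain, replace its members of least gap by their upper covers. None of the new pairs is equal to or below a remaining member, so the result is again an antichain.

**Part 1.** By double counting, a subset of $\Pi_d$ of size $m$ has at least $\frac{n-d}{n+d+1}m$ upper covers in total. For $d\le-1$ the factor is at least $1$. So we can lift $A$ into $\Pi_{-1}$ without decreasing its size. One more lift gains the factor $\frac{n+1}n$.

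**Part 2.** This is Tanner's eigenvalue argument [13]. For $b\in\Pi_1$ let $\deg(b)$ be the number of members of $A$ below $b$. Then $\sum_b\deg(b)=n|A|$.

Two distinct members of $\Pi_0$ have one common upper cover if they are adjacent in the Johnson graph $J(2n,n)$, and none otherwise. The adjacency matrix $J$ of this graph has the eigenvalues $(n-j)^2-j$ for $0\le j\le n$ (see [5]). The eigenspace of $n^2$ consists of the constant vectors, and all other eigenvalues are at most $n^2-2n$. The indicator vector $\chi$ of $A$ has squared norm $|A|$, and its projection onto the constants has squared norm $\alpha|A|$. Hence
$$\sum_b\deg(b)^2=n|A|+\chi^{\mathsf T}J\chi\le\bigl(n+n^2\alpha+(n^2-2n)(1-\alpha)\bigr)|A|=n(n-1+2\alpha)|A|. \tag{4}$$
The Cauchy–Schwarz inequality gives $(n|A|)^2\le|\nabla_1A|\sum_b\deg(b)^2$, and the statement follows.

**Part 3.** We first reduce to $A\subseteq\Pi_0$ by lifting and keeping only the nontrivial upper covers. Pairs of gap at most $-2$ have excess at least $2$. For them nothing is discarded, and the size does not decrease.

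For gap $-1$, let each pair distribute one unit of weight equally among its nontrivial upper covers. The share is $\frac1{n-1}$ if its excess is $1$, and $\frac1{n+1}$ otherwise. A nontrivial pair of gap $0$ has $n$ lower covers, of which at most two have excess $1$. It receives weight at most
$$\frac2{n-1}+\frac{n-2}{n+1}\le1 .$$
So this lift does not decrease the size either. Lifting does not enlarge $\nabla_1A$. After discarding surplus pairs, we may therefore assume that $A\subseteq\Pi_0$ consists of nontrivial pairs and has its original size $m=\alpha N$, with $\alpha\le1/20$.

Let $D=\mathcal C\cap\nabla_1A$, and suppose that $|D|\le m$. Let $m_1$ be the number of members of $A$ of excess $1$. Each of them has $n-2$ upper covers in $D$. Such a cover $(x,y)$ has excess $1$ and $|y\setminus x|=2$, so it has four lower covers of excess $1$. Hence $(n-2)m_1\le4|D|\le4m$, and
$$\sum_{b\in D}\deg(b)=nm-2m_1\ge\Bigl(n-\frac8{n-2}\Bigr)m .$$
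By the Cauchy–Schwarz inequality and (4),
$$|D|\ge\frac{\bigl(n-\frac8{n-2}\bigr)^2}{n(n-1+2\alpha)}\,m\ge\frac{n-\frac{16}{n-2}}{n-1+2\alpha}\,m\ge\frac{n-\frac89}{n-\frac9{10}}\,m>m .$$
This contradiction completes the proof. □

## Appendix B: Construction of the Safe Maps

We prove Lemma 10. Each map stretches a band of layers of $B$ by a factor of three. Most critical pairs are then sent to pairs that no thin up-set separates. A few marked pairs keep gap $1$.

Let $s=\lfloor n/8\rfloor\ge10$ and $S=\{n-s+1,\dots,n\}$. Split the integers $k$ with $2\le k\le(n-1)/2$ into two intervals, each with at most $n/4$ elements. We construct one map for each interval $I=\{\ell,\dots,\ell+w-1\}$.

**Marked pairs.** For $k\in I$ and $2\le t\le k$ let
$$j=j(k,t)=\max\{2,\;k+t+1-(n-s)\}.$$
We have $j\le s$ since $k+t+1\le n$, and $j\le t$ since $k+1\le n-s$.

Choose sets $S_{k,t}\subseteq S$ of size $j(k,t)$ that are pairwise distinct for each fixed $k$. This is possible because each value $j>2$ occurs for at most one $t$, while $j=2$ occurs for at most $k\le4s+3\le\binom s2$ values of $t$. Put
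$$x_k=[k],\qquad y_{k,t}=\{t+1,\dots,k+t+1-j\}\cup S_{k,t}.$$
The interval in $y_{k,t}$ ends between $k+1$ and $n-s$. So $|y_{k,t}|=k+1$, $y_{k,t}\cap S=S_{k,t}$ and $x_k\setminus y_{k,t}=[t]$. The *marked pair* $(x_k,y_{k,t})$ is thus critical of type $(k,t)$.

**The map.** Let $\eta(z)=1$ if $z$ is one of the points $x_k$ with $k\in I$, let $\eta(z)=-1$ if $z$ is one of the points $y_{k,t}$, and let $\eta(z)=0$ otherwise. This is well defined, since each $y_{k,t}$ meets $S$ and no $x_k$ does. For $\ell\le|z|\le\ell+w$ put
$$r(z)=s+3(|z|-\ell)+\eta(z).$$
No $y_{k,t}$ has size $\ell$, and no $x_k$ has size $\ell+w$. Hence $s\le r(z)\le s+3w\le n-s$. Define
$$h(z)=\begin{cases}\emptyset&\text{if }|z|<\ell,\\ (z\cap S)\cup\bigl[\,r(z)-|z\cap S|\,\bigr]&\text{if }\ell\le|z|\le\ell+w,\\ [n]&\text{if }|z|>\ell+w.\end{cases}$$
In the middle case the union is disjoint, so $|h(z)|=r(z)$. Within this band, adding one element to $z$ raises $r(z)$ by at least $1$ and $|z\cap S|$ by at most $1$. Hence $h$ is monotone.

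**Safety.** Let $(x,y)$ be critical. There are three cases.

- If $|x|\notin I$, then $h(x)=\emptyset$ or $h(y)=[n]$. The image pair is trivial.
- If $|x|\in I$ and the pair is not marked, the image has gap $3+\eta(y)-\eta(x)\ge2$.
- If $(x,y)=(x_k,y_{k,t})$, put $p=s+3(k-\ell)$. The image is $\bigl([p+1],\,[p+2-j]\cup S_{k,t}\bigr)$. It has gap $1$ and excess $j-1$, where $1\le j-1<t$. In particular it is critical.

Distinct marked pairs have distinct images, since $p$ determines $k$, and then $S_{k,t}$ determines $t$.

Let $W$ be thin. The up-set $h^{-1}(W)$ separates $(x,y)$ iff $W$ separates $(h(x),h(y))$. By Lemma 5 this happens only in the third case, and then for at most one pair. So $h$ is safe. For a marked pair $(x,y)$, the uniqueness in Lemma 5 now gives
$$h^{-1}(K_{h(x),h(y)})=K_{x,y}.$$
The two maps constructed so far thus prove Lemma 10 for all types with $k\le(n-1)/2$.

**The remaining types.** Write $\bar z=[n]\setminus z$. For an up-set $W$ and a monotone map $h$ put
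$$W^\circ=\{z\mid\bar z\notin W\},\qquad h^\circ(z)=\overline{h(\bar z)}.$$
Then $W^\circ$ is an up-set, $h^\circ$ is monotone, and $(h^\circ)^{-1}(W^\circ)=(h^{-1}(W))^\circ$. The set $W$ separates $(x,y)$ iff $W^\circ$ separates $(\bar y,\bar x)$.

The involution $(x,y)\mapsto(\bar y,\bar x)$ permutes the critical pairs and exchanges the types $(k,t)$ and $(n-k-1,t)$. So the involution $W\mapsto W^\circ$ preserves thinness and sends $K_{x,y}$ to $K_{\bar y,\bar x}$. The duals $h^\circ$ of our two maps are therefore safe and cover all types with $k\ge(n-1)/2$. This proves Lemma 10. □

**Size of the formulas.** Threshold functions with bounded nonnegative integer weights have monotone formulas of polynomial size, by Valiant's result for majority [14]. If $\eta$ is replaced by $0$, each condition $q\in h(z)$ becomes a positive combination of at most three such functions. The marks change this condition on only $O(n^2)$ points.

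To correct the formula, first take its disjunction with $\bigwedge_{i\in z}i$ for each point $z$ gained. Then take the conjunction with $\bigvee_{i\notin z}i$ for each point $z$ lost. Since the desired set is an up-set, the result defines exactly that set. The same argument applies to the sets $K_k$, and dualizing preserves formula size. So all formulas in Theorem 3 can be chosen of polynomial size.
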